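# Limits of Weak Consistency for Model Averaging with Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** BIC-p weighting is known to be weakly consistent when all but a vanishing fraction $\xi$ of the true model has strong effects. We ask how strong these effects must be for any weighting to succeed. The setting is Gaussian linear regression with $p$ columns, a true model of size $s=o(p\wedge(n/\log p))$, and a sparse Riesz condition of order $3s$. On orthogonal designs, strength of order $\log p+\sqrt{d\log p}$ suffices for a categorical predictor with $d+1$ levels. We construct nearly orthogonal designs on which every weighting needs strength of order $d(\xi+\xi^2\log p)$, provided that this quantity exceeds $\log p$ and $\xi sd\le p^{1-\delta}$. Conversely, adding any amount of larger order than $d\{\xi\log(e/\xi)+\xi^2\log p\}$ to the orthogonal threshold suffices for an exhaustive search that knows $s$ and $\xi$. The two orders agree when $\xi\ge\log\log p/\log p$. If only $\xi\to0$ is assumed, with $d\to\infty$ and $sd\le p^{1-\delta}$, the optimal order is $d\log p$. A suitably tuned BIC-p weighting attains it when $\log n=O(\log p)$.

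*Key words and phrases:* BIC-p weighting, Categorical predictors, Minimax lower bound, Sparse Riesz condition, Weak consistency.

## 1. Introduction

Model selection diagnostics (Nan and Yang (2014)) and variable importance measures (Ye et al. (2018)) rely on model weights that concentrate near the true model. Chen et al. (2022) studied this property for BIC-p weighting, allowing categorical predictors with many levels. Call $n\|\beta_{\mathcal I}\|_2^2/\sigma^2$ the *strength* of a predictor with coefficient vector $\beta_{\mathcal I}$. Their weak consistency theorem asks a predictor with $d$ columns to have strength of order $sd\log p$, where $s$ is the size of the true model. A fraction $\xi\to0$ of the true model is exempt.

The literature on group selection suggests that far less should do. Lounici et al. (2011) need only $d+\log p$ under a coherence condition. In the orthogonal model, Butucea et al. (2023) found the boundary for both exact and almost full recovery. It has order $\log p+\sqrt{d\log p}$ when the groups outnumber the active ones by a power of $p$. Against this benchmark, the BIC-p penalty of order $d\log p$ looks wasteful.

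We show that, for weak consistency under the sparse Riesz condition, it is not. The orthogonal threshold does suffice for consistency when no weak predictor is present. However, a vanishing fraction of weak continuous predictors can conceal all the active categorical ones, even when their strength is almost $d\log p$. In the range specified below, we determine the additional strength required as a function of $\xi$. The order is exact for $\xi\ge\log\log p/\log p$, and is determined within a factor $\log(e/\xi)$ otherwise.

The closest lower bound that we know is due to Cai and Guo (2017), for one coefficient under a random design with unknown covariance. In our units, it lets $t$ small coefficients conceal strength $t^2\log^2p/n$. We borrow their idea of correlating the target with a hidden sparse set. Our designs conceal total strength $t^2\log p/s$, which is larger by the diverging factor $n/(s\log p)$, and a second mechanism conceals a further $\xi$ per level. Chen et al. (2026) also give impossibility results for selection on nearly orthogonal designs, but with adversarial noise. Here the noise is Gaussian and independent of the design. All proofs are in the Supplementary Material below.

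## 2. Main Results

Consider
$$Y=\beta_0+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$
where $X$ is a fixed $n\times p$ matrix with centered columns. The $i$th predictor occupies a set $\mathcal I_i$ of $d_i$ columns. A continuous predictor has $d_i=1$. A categorical predictor, or *factor*, with $d_i+1$ levels is coded by contrasts satisfying $n^{-1}X_{\mathcal I_i}^{\mathrm T}X_{\mathcal I_i}=I$. This coding leaves the BIC-p weights unchanged. With raw dummy variables, Condition 1 below would force the number of levels to be bounded.

A *model* is a union of sets $\mathcal I_i$. The true model $M_0$ is the union of those with $\beta_{\mathcal I_i}\ne0$. A *weighting* is any data-dependent probability vector $w=(w_M)$ on the models. Its weight concentration index is
$$WCI(w)=\sum_Mw_M|M\nabla M_0|,$$
where $\nabla$ is the symmetric difference. Write $L=\log p$ and $s=|M_0|\geq1$. Throughout, $p\to\infty$, $s=o(p)$ and $sL=o(n)$.

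**Definition 1.** A weighting is consistent over a class of coefficient vectors if $WCI(w)\to0$ in probability, uniformly over the class. It is weakly consistent over the class if the same holds for $WCI(w)/s$.

Given a positive function $\tau$, call an active predictor *strong* if its strength is at least $\tau(d_i)$, and *weak* otherwise.

**Condition 1.** For every set $B$ of at most $ks$ columns, the eigenvalues of $n^{-1}X_B^{\mathrm T}X_B$ lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$.

**Condition 2.** $|M_0|=s$, and the weak predictors occupy at most $t=\xi s$ columns.

Let $\Theta(\tau)$ be the set of $\beta$ satisfying Condition 2. Condition 4 of Chen et al. (2022) is the case $\tau(d)\asymp sdL$ with $\xi\to0$.

Condition 1 is the sparse Riesz condition of Zhang and Huang (2008). Our lower bound holds for every fixed $k$, and our upper bounds use $k=3$. Values $k<2$ do not ensure identifiability. Indeed, $2s$ columns with normalized Gram matrix $I-\mathbf 1\mathbf 1^{\mathrm T}/(2s)$ satisfy the condition and sum to zero.

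For the lower bound, let $WCI^{\rm cat}\le WCI$ be the index that counts only the columns belonging to factors.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon_0,\delta\in(0,1)$. There is a constant $c=c(k,\varepsilon_0,\delta)>0$ with the following property. Let $m,d,t$ be positive integers, depending on $n$, with $md+t\le s$, $\xi\to0$ and $t^2\le mp^{1-\delta}$. Suppose that*
$$e_n\overset{\rm def}{=}\xi d+\frac{\xi^2sL}{m}\ge L\qquad\text{and}\qquad\tau(d)\le c\,e_n.\tag{2.2}$$
*Then, for all large $n$, there is a design with $2m$ factors of $d+1$ levels each, and $p-2md$ continuous predictors, such that:*

*(i) Condition 1 holds with $c_{\min}=1-\varepsilon_0$ and $c_{\max}=1+\varepsilon_0$, and every level has relative frequency $(1+o(1))/(d+1)$.*

*(ii) For every weighting $w$, even one that knows $\sigma$, there is a $\beta\in\Theta(\tau)$ with exactly $m$ active factors, all strong, for which*
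$$E\{WCI^{\rm cat}(w)\}\ge(1-o(1))md,\qquad P\{WCI^{\rm cat}(w)\ge md/2\}\ge1/3-o(1).\tag{2.3}$$

The empty model has $WCI^{\rm cat}=md$. Thus, in the worst case, no weighting does appreciably better on the factors than one that ignores the data. There are only two candidates for each active factor, so the logarithm in (2.2) is not a cost of searching among the factors.

**Theorem 2.** *Assume Condition 1 with $k=3$, and let $0\le t\le s/2$. There is a constant $K_0=K_0(c_{\min},c_{\max})$ with the following property. Fix $K\ge K_0$, let $0\le\lambda\le L$, and put*
$$\tau(d)=K(L+\sqrt{dL})+\lambda d,\qquad\lambda_*=\min_i\tau(d_i)/d_i.\tag{2.4}$$
*There is a weighting, which uses $s,t,\tau,c_{\min},c_{\max}$ but not $\sigma$, such that*
$$WCI(w)\le t+\frac{C}{\lambda_*}\Big\{t\log\frac{es}{t}+\frac{t^2L}{s}\Big\}\tag{2.5}$$
*with probability $1-O(1/p)$, uniformly over $\Theta(\tau)$. Here $C$ depends only on $K,c_{\min},c_{\max}$, and the right side is zero when $t=0$.*

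Taking $t=\lambda=0$ gives consistency at the orthogonal threshold on every such design. For $t>0$, the two theorems locate the additional strength $\lambda$ needed per level.

**Corollary 1.** *Let $t\ge1$ and $\xi\to0$, and let $\tau$ have the form (2.4) with fixed $K\ge K_0$ and any $\lambda\ge0$.*

*(a) If $\lambda/\{\xi\log(e/\xi)+\xi^2L\}\to\infty$, then every sequence of designs satisfying Condition 1 with $k=3$ admits a weighting that is weakly consistent over $\Theta(\tau)$.*

*(b) Let $s=md+t$, $td\le p^{1-\delta}$ and $d(\xi+\xi^2L)/(L+\sqrt{dL})\to\infty$. If $\lambda\le(c/2)(\xi+\xi^2L)$, then no weighting is weakly consistent over $\Theta(\tau)$ on the designs of Theorem 1.*

For example, take $p=n^3$ and $m=d=\lfloor n^{1/3}\rfloor$. Without weak predictors, strength of order $n^{1/6}\sqrt{\log n}$ gives consistency. With $\xi\asymp(\log n)^{-1/4}$, the critical order for weak consistency is $n^{1/3}\sqrt{\log n}$.

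We now return to BIC-p. Its weights are $w_M\propto RSS_M^{-n/2}e^{-f(|M|)}$ on a candidate set $\mathcal M$, where $RSS_M$ is the residual sum of squares and
$$f(u)=\tfrac u2\log n+\psi\{u\log(ep/u)+2\log(u+2)\}.$$

**Theorem 3.** *Assume Condition 1 with $k=3$. Fix $\alpha\in(0,1)$, $\eta>0$ and $\psi\ge150/(1-\alpha)$. Suppose that $\log n\le\eta L$, that $M_0\in\mathcal M$, and that $|M|\le p^\alpha\wedge\{n/(100L)\}$ for all $M\in\mathcal M$. There are constants $K',C'$ such that, with $\tau(d)=K'dL$, the BIC-p weighting satisfies*
$$WCI(w)\le C't+o_P(1)$$
*uniformly over $\Theta(\tau)$.*

This removes the factor $s$ from the condition of Chen et al. (2022), at the price of stronger constants, which we have not optimized. The argument is of a standard type; see Castillo et al. (2015) and Yang et al. (2016) for Bayesian counterparts with ungrouped predictors. We include it because Theorem 1 shows that nothing more can be removed.

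**Corollary 2.** *Let $d\to\infty$, $md^2\le p^{1-\delta}$ and $mdL=o(n)$. If $\tau(d)=o(dL)$, there are $t=o(md)$ and designs as in Theorem 1(i), with $s=md+t$, on which no weighting is weakly consistent over $\Theta(\tau)$.*

The factor $s$ does reappear in guarantees for an individual predictor. Take $m=1$ in Theorem 1, and measure the importance of a predictor by the total weight of the models containing it, as in Ye et al. (2018). By (2.3), every weighting can be made to give a factor of strength at least $c\xi^2sL$ no more expected importance than an inactive factor, up to $o(1)$.

We leave open whether $\log(e/\xi)$ can be deleted from Corollary 1(a), and what happens outside the range $td\le p^{1-\delta}$. The weighting in Theorem 2 is an exhaustive search and is not proposed for practical use.

## Supplementary Material

### S1. Conventions

Divide $X$ by $\sqrt n$ and put $b=\sqrt n\beta/\sigma$. Project $Y/\sigma$ onto the orthogonal complement of the constants, which has dimension $n'=n-1$. In that space the model is $y=Xb+\epsilon$ with $\epsilon\sim N(0,I)$, and the strength of predictor $i$ is $\|b_{\mathcal I_i}\|^2$. The discarded sample mean is independent of $y$, and its law does not involve $\beta$.

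We write $x_j$ for the $j$th column, $P_B$ for the projection onto the span of $X_B$, and $\|\cdot\|$ for the Euclidean or operator norm. We repeatedly use the Gaussian tail bound and the inequality
$$P(|\chi^2_r-r|>2\sqrt{rx}+2x)\le2e^{-x}\tag{S.1}$$
of Laurent and Massart (2000). All statements are for sufficiently large $n$.

### S2. Proof of Theorem 1

We draw the design and the coefficients jointly, and fix the design at the end. The continuous columns receive as much variance in the span of the factors as Condition 1 permits. This leaves room to shift and reflect $t$ of them undetectably. The shift produces the second term of $e_n$, and the reflection produces the first.

*Step 1: The factors.* Choose $d$ functions on $d+1$ levels that, together with the constant one, are orthonormal under the uniform law. Their squares sum to $d$ at every level. Draw the levels of all $2m$ factors independently and uniformly.

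Each row, including a constant entry, is then isotropic with squared norm $1+2md\le2s$. By the matrix Chernoff inequality (Tropp (2012)), the empirical Gram matrix is farther than $z\in(0,1)$ from $I$ with probability at most $4s\exp\{-z^2n/(6s)\}$. Since $sL=o(n)$, we can fix a realization at distance $o(1)$.

The block formed by the constant and one factor has eigenvalues equal to $d+1$ times the level frequencies. This proves the assertion about frequencies. Centering and then orthonormalizing within each factor gives a matrix $F$ of $2md$ contrasts with $\|F^{\mathrm T}F-I\|=o(1)$. Let $V$ be its span and $P_V$ the projection onto $V$.

*Step 2: The joint law.* Put
$$c_1=\frac{\varepsilon_0^2}{40k},\qquad\kappa=\frac{c_1}{sL},\qquad a^2=\frac{\delta L}{7},\qquad\Sigma=\frac{I}{n'}+\kappa P_V.$$
Note that $1/n'=o(\kappa)$ and $\operatorname{tr}\Sigma\le2$.

Arrange the factors in $m$ pairs, and let a uniform $\theta\in\{0,1\}^m$ choose one factor from each pair. Let $F_\theta$ hold the chosen columns, let $P_\theta$ project onto their span, and put $O_\theta=I-2P_\theta$. This reflection commutes with $\Sigma$. Let $u\in\mathbb R^{md}$ equal $a\sqrt{\kappa/(2m)}$ at the first coordinate of each chosen factor, and zero elsewhere. Then $v_\theta=F_\theta u$ satisfies $\|v_\theta\|^2\le a^2\kappa$.

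Set aside $s-md-t$ continuous predictors as fillers. Let $T$ be a uniform $t$-subset of the remaining continuous predictors, of which there are at least $p/2$. Take independent $Z_j\sim N(0,\Sigma)$, with $\theta$, $T$, $(Z_j)$ and $\epsilon$ mutually independent. Define all continuous columns by
$$x_j=O_\theta Z_j-v_\theta1\{j\in T\}.$$
The fillers have coefficient $\sqrt{\tau(1)}$, and the members of $T$ have coefficient $a$. The chosen factors have coefficient vector
$$b_\theta=atu+2a(F_\theta^{\mathrm T}F_\theta)^{-1}F_\theta^{\mathrm T}\sum_{j\in T}Z_j.$$
All other coefficients vanish. Let $y^\circ$ be $y$ minus the known contribution of the fillers. Substitution gives
$$y^\circ=F_\theta b_\theta+a\sum_{j\in T}x_j+\epsilon=a\sum_{j\in T}Z_j+\epsilon.\tag{S.2}$$

*Step 3: Condition 1.* For an $n_1\times n_2$ standard Gaussian matrix $G$, the values $\|Gz\|$ over unit vectors $z$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek (2001)). The vectors $O_\theta Z_j$ are independent $N(0,\Sigma)$. Apply the bound to their components in $V^\perp$ and in $V$, with $x=2\sqrt{ksL}$, and take a union bound over sets of columns.

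With probability $1-o(1)$, every set $B$ of at most $ks$ continuous columns satisfies $\|X_B^{\mathrm T}(I-P_V)X_B-I\|=o(1)$ and
$$\|P_VX_B\|\le\sqrt{\kappa+1/n'}\,\big(\sqrt{2s}+\sqrt{ks}+2\sqrt{ksL}\big)+a\sqrt{t\kappa}=\frac{\varepsilon_0}{\sqrt{10}}+o(1).$$
The singular values of $[F,(I-P_V)X_B]$ are $1+o(1)$. Those of $[F,X_B]$ are therefore within $\varepsilon_0/\sqrt{10}+o(1)$ of one, which gives (i).

*Step 4: The chosen factors are strong.* Put $c_2=a^2\kappa s=\delta c_1/7$ and $c=\delta c_2/112$. Given $(\theta,T)$, the vector $b_\theta$ is Gaussian, and all eigenvalues of its covariance are $(4+o(1))c_2\xi$. The first coordinate of each chosen factor has squared mean $(\delta c_2/14)\xi^2sL/m$. Also, $e_n/(\xi L)\to\infty$.

Suppose first that $\xi^2sL/m\ge e_n/2$. That coordinate then exceeds half its mean, except with probability $\exp(-c'e_n/\xi)=o(1/p)$ for some constant $c'>0$. In that case the strength is at least $ce_n$.

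Otherwise $\xi d\ge e_n/2$, so $d/L\to\infty$. Translating a centered Gaussian vector cannot increase the probability of a centered ball (Anderson (1955)). The strength is therefore below $c_2\xi d$ with probability at most $P(\chi^2_d\le d/2)=o(1/p)$, and $c_2\xi d\ge ce_n$.

A union bound shows that all chosen factors are strong with probability $1-o(1)$. Only members of $T$ can then be weak, so Condition 2 holds.

*Step 5: The data carry little information about $\theta$.* We use a second moment calculation against a reference law with matched variance, as in Ingster et al. (2010). Let $\mathbb P_\theta$ be the law of the continuous columns and $y^\circ$, given $\theta$. Under the reference law $\mathbb Q$, the columns are independent $N(0,\Sigma)$, and $y^\circ\sim N(0,I+ta^2\Sigma)$ is independent of them.

Fix $\theta$ and apply $O_\theta$ to every continuous column. This bijection preserves $\mathbb Q$. Under $\mathbb P_\theta$, it turns the columns into $Z_j+v_\theta1\{j\in T\}$.

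Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\nu_l$. Given $T$, the coordinates $l$ are independent. In coordinate $l$, divide each variable by its standard deviation under $\mathbb Q$. Let $\tilde y$ be the resulting response, and let $z_T$ be $t^{-1/2}$ times the sum of the entries indexed by $T$. By (S.2), given $T$ we have $\tilde y\sim N(0,1)$ and
$$z_T\mid\tilde y\sim N(\mu_l+\rho_l\tilde y,\,1-\rho_l^2),\qquad\mu_l^2=\frac{tv_{\theta,l}^2}{\nu_l},\qquad\rho_l^2=\frac{ta^2\nu_l}{1+ta^2\nu_l}\le\frac12.$$
The components orthogonal to $z_T$ are independent of this pair and have the same law as under $\mathbb Q$. Hence the likelihood ratio $\Lambda_{T,l}$ is the displayed conditional density divided by the standard normal density.

For two sets $T,T'$, put $q=|T\cap T'|/t$. We claim that
$$E_{\mathbb Q}(\Lambda_{T,l}\Lambda_{T',l})=\frac1{1-q\rho_l^2}\exp\Big(\frac{q\mu_l^2}{1-q\rho_l^2}\Big).\tag{S.3}$$
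Under $\mathbb Q$, the pair $(z_T,z_{T'})$ has correlation $q$. For $q<1$, its density relative to an independent standard pair is
$$(1-q^2)^{-1/2}\exp\Big\{\frac{qz_+^2}{2(1+q)}-\frac{qz_-^2}{2(1-q)}\Big\},\qquad z_\pm=\frac{z_T\pm z_{T'}}{\sqrt2}.$$
The left side of (S.3) is the mean of this density when $z_T,z_{T'}$ are drawn independently from the conditional law above, with a common $\tilde y$. Then $z_+\sim N(\sqrt2\mu_l,1+\rho_l^2)$ and $z_-\sim N(0,1-\rho_l^2)$ are independent, and the two Gaussian integrals give (S.3). For $q=1$, the left side equals $(1-\rho_l^4)^{-1/2}E\exp\{(\mu_l+\rho_l\tilde y)^2/(1+\rho_l^2)\}$, which gives the same formula.

The product of (S.3) over $l$ is at most
$$\exp\Big\{2q\sum_l(\rho_l^2+\mu_l^2)\Big\}\le\exp\big\{2|T\cap T'|(a^2\operatorname{tr}\Sigma+\|v_\theta\|^2/\kappa)\big\}\le e^{6a^2|T\cap T'|}.$$
Now average over independent $T,T'$. The hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding (1963)). Therefore,
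$$KL(\mathbb P_\theta\|\mathbb Q)\le\log E_{\mathbb Q}\Big(\frac{d\mathbb P_\theta}{d\mathbb Q}\Big)^2\le\frac{2t^2e^{6a^2}}p\le2mp^{-\delta/7}.$$
Since $\mathbb Q$ does not depend on $\theta$, the mutual information satisfies $I(\theta;X,y)=o(m)$.

*Step 6: Fixing the design.* Let $\pi_i=P(\theta_i=1\mid X,y)$. Pinsker's inequality and the independence of the bits give
$$\sum_iE(2\pi_i-1)^2\le2\sum_iI(\theta_i;X,y)\le2I(\theta;X,y)=o(m).$$
On pair $i$, every model has posterior expected loss at least $d(1-|2\pi_i-1|)$. The Bayes risk for $WCI^{\rm cat}$ is thus at least $(1-o(1))md$.

Let $\mathcal E$ be the intersection of the events in Steps 3 and 4, and put
$$r(X)=\inf_wE\{WCI^{\rm cat}(w)1_{\mathcal E}\mid X\}.$$
The infimum is attained by minimizing the posterior loss over finitely many models. Since $WCI^{\rm cat}\le2md$ and $P(\mathcal E)\to1$, we have $Er(X)\ge(1-o(1))md$. Fix a design with $r(X)\ge(1-o(1))md$. It satisfies (i), because $r(X)>0$.

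Given $(X,b)$, the response follows the regression model. For each $w$, some $b$ allowed by $\mathcal E$ therefore satisfies the first bound in (2.3). The second follows from $WCI^{\rm cat}\le2md$. $\square$

### S3. Proof of Theorem 2

In this section, the constants in $\lesssim$ depend only on $c_{\min}$ and $c_{\max}$, and not on $K$. Put $h=t\log(es/t)$ and $H=h+t^2L/s$, so that $t\le h\le s$. For a model $A$ with $|A|\le2s$, let
$$W=(I-P_A)X_{A^c},\qquad\hat\sigma_A^2=\|(I-P_A)y\|^2/(n'-|A|).$$
All constructions below are scale equivariant, so they do not require $\sigma$.

The weak predictors can have total strength of order $tL$. The main step, Lemma 3, estimates their projection onto the span of $A$ with squared error of order $H$ only. Lemmas 1–3 concern a fixed $A$ and $t\ge1$.

**Lemma 1.** *Let $0<r\le r_0\overset{\rm def}{=}s/(17c_{\max})$. Let $\mathcal T(r)$ consist of the sets $T\subset A^c$ with $|T|\le2t$ for which some $z$ in the span of $X_A$ satisfies $\|z\|^2\le r$ and $|x_j^{\mathrm T}z|\ge1$ for all $j\in T$. Then $\log|\mathcal T(r)|\lesssim r+h$.*

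*Proof.* We adapt the Gaussian volume argument behind the dual Sudakov inequality (Ledoux and Talagrand (1991)). Let $g$ be standard normal on the span of $X_A$. Put $a_0=4\sqrt{c_{\max}}$ and $D(g)=\{j:|x_j^{\mathrm T}g|\ge a_0\}$.

If $\|g\|<4\sqrt s$, Condition 1 implies that $|D(g)|<s$. At most $\{es/(2t)\}^{2t}$ of the events $\mathcal E_T=\{\|g\|<4\sqrt s,\ T\subset D(g)\}$ can therefore occur together.

Take $T\in\mathcal T(r)$, with its vector $z$, and let
$$\mathcal K=\{g:\|g\|\le2\sqrt s,\ |x_j^{\mathrm T}g|\le a_0\text{ for all }j\in T\}.$$
Each constraint has probability at least $1/2$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen (2014)), so $P(\mathcal K)\ge2^{-2t-1}$.

Since $\|2a_0z\|<2\sqrt s$, the translate $2a_0z+\mathcal K$ lies in $\mathcal E_T$. By symmetry and Jensen's inequality, its probability is at least $e^{-2a_0^2r}P(\mathcal K)$. Summing over $T$ gives
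$$|\mathcal T(r)|\le2^{2t+1}e^{2a_0^2r}\{es/(2t)\}^{2t}.\qquad\square$$

The next lemma supplies score vectors of the kind used for debiasing by Zhang and Zhang (2014) and Javanmard and Montanari (2014).

**Lemma 2.** *For every unit vector $u\in\mathbb R^{A^c}$ with at most $s$ nonzero entries, there is a $v$ with $P_Av=0$, $\|v\|\lesssim1$ and $\|W^{\mathrm T}v-u\|_\infty\lesssim s^{-1/2}$.*

*Proof.* By Condition 1, any $s$ columns of $W$ have squared singular values in $[c_{\min},c_{\max}]$. Following Candès et al. (2006), split an arbitrary vector $\Delta$ into blocks $T_1,T_2,\ldots$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge2}\|\Delta_{T_i}\|\le\|\Delta\|_1/\sqrt s$, and so
$$u^{\mathrm T}\Delta\le\|\Delta_{T_1}\|\le c_{\min}^{-1/2}\|W\Delta_{T_1}\|\le C\|W\Delta\|+C\|\Delta\|_1/\sqrt s.$$
The right side is the support function of the compact convex set $\{W^{\mathrm T}v+z:\|v\|\le C,\ \|z\|_\infty\le C/\sqrt s\}$. This set therefore contains $u$. Replacing $v$ by $(I-P_A)v$ finishes the proof. $\square$

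**Lemma 3.** *For each $R>0$, there is an estimator $\hat\gamma_A$, depending on $y$ only through $(I-P_A)y$, with the following property. Suppose that $\|b_{A^c}\|_0\le t$ and $\|b_{A^c}\|_1\le R$, and let $x\ge0$. Outside an event of probability $\lesssim e^{-x}$, the inequality $1/2\le\hat\sigma_A^2\le2$ implies*
$$\|P_AX_{A^c}(\hat\gamma_A-b_{A^c})\|^2\lesssim h+R^2/s+x.$$

*Proof.* Let $r_\ell=4^{-\ell}r_0$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the first index with $r_\ell\le h$. Then $r_{\ell_*}\asymp h$ and $t\ell_*\lesssim h$.

For each nonempty $T\in\mathcal T(r_\ell)$, take a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{2t}$ points. Let $\mathcal V_\ell$ contain zero and the vectors that Lemma 2 assigns to all these points. By Lemma 1, $\log|\mathcal V_\ell|\lesssim r_\ell$. For a large constant $C_1$, a union bound therefore gives
$$|v^{\mathrm T}\epsilon|\le C_1(\sqrt{r_\ell}+\sqrt x)\quad\text{for all }\ell\text{ and }v\in\mathcal V_\ell,\tag{S.4}$$
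except with probability at most $2\sum_\ell e^{-r_\ell-x}\lesssim e^{-x}$.

Let $\hat\gamma_A$ minimize
$$\max_\ell\max_{v\in\mathcal V_\ell}\big\{|v^{\mathrm T}(y-W\gamma)|-2C_1\hat\sigma_A\sqrt{r_\ell}\big\}_+$$
over $\|\gamma\|_0\le t$ and $\|\gamma\|_1\le2\hat\sigma_AR$.

Assume (S.4) and $1/2\le\hat\sigma_A^2\le2$. Then $b_{A^c}$ is feasible, with criterion at most $C_1\sqrt x$. The error $\Delta=\hat\gamma_A-b_{A^c}$ thus satisfies $\|\Delta\|_0\le2t$, $\|\Delta\|_1\le4R$, and $|v^{\mathrm T}W\Delta|\lesssim\sqrt{r_\ell}+\sqrt x$ on $\mathcal V_\ell$. Lemma 2 and the net property give
$$\|\Delta_T\|\lesssim\sqrt{r_\ell}+\omega\quad\text{for all }T\in\mathcal T(r_\ell),\qquad\omega\overset{\rm def}{=}\sqrt x+R/\sqrt s.\tag{S.5}$$

Let $z$ be any unit vector in the span of $X_A$, and put $\zeta_j=x_j^{\mathrm T}z$. The sets
$$T_\ell=\{j:\Delta_j\ne0,\ |\zeta_j|\ge r_\ell^{-1/2}\}$$
decrease with $\ell$, and $T_\ell\in\mathcal T(r_\ell)$. We bound $\sum_j|\zeta_j\Delta_j|$ in three parts.

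The coordinates outside $T_0$ contribute at most $4R/\sqrt{r_0}\lesssim\omega$. Those in $T_{\ell_*}$ contribute at most $\sqrt{c_{\max}}\|\Delta_{T_{\ell_*}}\|\lesssim\sqrt h+\omega$.

Finally, let $t_\ell=|T_\ell\setminus T_{\ell+1}|$, so that $\sum_\ell t_\ell\le2t$. On $T_\ell\setminus T_{\ell+1}$ we have $|\zeta_j|<2r_\ell^{-1/2}$. By (S.5) and the Cauchy–Schwarz inequality, these sets contribute at most a constant times
$$\sum_{\ell<\ell_*}\sqrt{t_\ell}\Big(1+\frac\omega{\sqrt{r_\ell}}\Big)\lesssim\sqrt{t\ell_*}+\omega\sqrt{t/h}\lesssim\sqrt h+\omega.$$
Taking the supremum over $z$ proves the lemma. $\square$

Let $M_+$ and $M_-$ be the strong and weak parts of $M_0$. For a model $B$, define
$$\phi(B)=\sum_{\mathcal I_i\subset B}(L+\sqrt{d_iL}),\qquad\tau(B)=\sum_{\mathcal I_i\subset B}\tau(d_i),\qquad N(B)=\|P_B\epsilon\|^2-|B|.$$

**Lemma 4.** *With probability $1-O(1/p)$, all models $B$ with $|B|\le2s$ satisfy*
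$$|N(B)-N(M_+)|\lesssim\phi\big((B\setminus M_-)\nabla M_+\big)+t+L.$$

*Proof.* Let $B,B'$ be models of size at most $3s$. Comparing each with $B\cap B'$ and using (S.1) gives
$$|N(B)-N(B')|\le4\sqrt{|B\nabla B'|x}+4x$$
except with probability $4e^{-x}$. We apply this to two families of pairs.

- For each $j\ge1$, take all pairs whose members differ from $M_+$ in at most $j$ predictors, and use $x=5jL$. There are at most $p^{4j}$ such pairs.
- For each $j\ge0$, take all pairs $(B,B\setminus M_-)$ whose second member differs from $M_+$ in exactly $j$ predictors, and use $x=t+2(j+1)L$. There are at most $2^tp^j$ such pairs.

The total failure probability is $O(1/p)$. Given $B$, let $d_{(1)}\ge\cdots\ge d_{(j)}$ be the sizes of the predictors in $(B\setminus M_-)\nabla M_+$. The second family gives $|N(B)-N(B\setminus M_-)|\lesssim t+(j+1)L$.

Now pass from $M_+$ to $B\setminus M_-$ by switching these predictors in order, in batches of $1,2,4,\ldots$. Batch $i\ge0$ has at most $2^id_{(2^i)}$ columns, and its endpoints differ from $M_+$ in at most $2^{i+1}$ predictors. By the first family, the total change in $N$ is at most a constant times
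$$\sum_{i:\,2^i\le j}2^i\big(L+\sqrt{d_{(2^i)}L}\big)\le2\sum_{l\le j}\big(L+\sqrt{d_{(l)}L}\big).\qquad\square$$

*The test statistics.* Take $K\ge1$. Since $\tau(d)\le3KdL$, we have
$$\|b_{M_-}\|^2\le3KtL,\qquad\|b_{M_-}\|_1\le R\overset{\rm def}{=}t\sqrt{3KL}.$$
Lemma 3 therefore applies with this $R$ whenever $A\supset M_+$. If $t=0$, set $\hat\gamma_A=0$ instead. For models $G\subset A$ with $|A|\le2s$, put $\Pi=P_A-P_{A\setminus G}$ and
$$Q_A(G)=\|\Pi(y-X_{A^c}\hat\gamma_A)\|^2/\hat\sigma_A^2-|G|.$$

Let $a_1=c_{\min}/8$ and $a_2=6c_{\max}$. We claim that, with probability $1-O(1/p)$, every such pair with $A\supset M_+$ satisfies
$$a_1\|b_G\|^2-E_{A,G}\le Q_A(G)\le a_2\|b_G\|^2+E_{A,G}.\tag{S.6}$$
Here $E_{A,G}=C_2\{\phi(B)+KH\}$, with $B=G\cup(A\setminus M_0)$ and $C_2=C_2(c_{\min},c_{\max})$.

The claim is trivial for $G=\emptyset$. Otherwise, let $B$ contain $j\ge1$ predictors, and put $x=t+3jL\lesssim t+\phi(B)$. The pair $(A,G)$ is determined by $A\cap M_-$, $B$ and $G$, so at most $2^t(2p)^j$ pairs have a given $j$. Bounds that fail with probability $\lesssim e^{-x}$ for each pair thus hold for all pairs with probability $1-O(1/p)$.

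We first control $\hat\sigma_A$. Write
$$\|(I-P_A)\epsilon\|^2-(n'-|A|)=\{\|\epsilon\|^2-n'-N(M_+)\}-\{N(A)-N(M_+)\}.$$
The first term is a single centered chi-squared variable, and is $O(\sqrt{nL})$ with probability $1-O(1/p)$. Lemma 4 bounds the second. The vector $(I-P_A)Xb$ has squared norm $\lesssim KtL$, and its inner product with $\epsilon$ is $\lesssim KtL+x$ in absolute value. Hence
$$n|\hat\sigma_A^2-1|\lesssim\sqrt{nL}+KtL+\phi(B)=o(n).$$
It follows that $1/2\le\hat\sigma_A^2\le2$. Using $d_i\le n$ and $sL\le n$, we also obtain $|G||\hat\sigma_A^2-1|\lesssim\phi(B)+Kt$.

Next, let $\mu=\Pi X_Gb_G+\Pi X_{A^c}(b_{A^c}-\hat\gamma_A)$. The first summand has squared norm between $c_{\min}\|b_G\|^2$ and $c_{\max}\|b_G\|^2$. By Lemma 3, the second has squared norm $\lesssim KH+x$. The vector $\mu$ is independent of $\Pi\epsilon$, so
$$2|\mu^{\mathrm T}\epsilon|\le2\|\mu\|\sqrt{2x}\le\|\mu\|^2/2+4x$$
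except with probability $2e^{-x}$. Finally,
$$\hat\sigma_A^2Q_A(G)=\|\mu\|^2+2\mu^{\mathrm T}\epsilon+N(A)-N(A\setminus G)-|G|(\hat\sigma_A^2-1),$$
and Lemma 4 gives $|N(A)-N(A\setminus G)|\lesssim\phi(B)+t$. Together these bounds prove (S.6).

*The weighting.* Put
$$\vartheta=\frac{a_1}{4a_2},\qquad a_3=\frac{a_1\vartheta}5\le\frac{a_1}6,\qquad K_0=1\vee\frac{C_2}{a_3},\qquad H'=C_2KH.$$
For $K\ge K_0$, we have $E_{A,G}\le a_3\tau(B)+H'$. Call a model $M$ with $|M|\le s$ *acceptable* if, for every model $A\supset M$ with $|A|\le2s$ and every model $G\subset M$,
$$Q_A(A\setminus M)\le\tfrac12a_1\tau(A\setminus M)+H',\tag{S.7}$$
$$Q_A(G)\ge4a_3\tau(G)-a_3\tau(A\setminus M)-H'.\tag{S.8}$$
Give weight one to any acceptable model, or to the empty model if there is none. We work on the event (S.6).

An acceptable model exists. Let $M_*$ consist of the predictors with strength at least $\vartheta\tau(d_i)$, so that $M_+\subset M_*\subset M_0$. For $A\supset M_*$, we have $A\setminus M_0\subset A\setminus M_*$. The upper bound in (S.6) then gives
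$$Q_A(A\setminus M_*)\le(a_1/4+a_3)\tau(A\setminus M_*)+H',$$
which implies (S.7). For $G\subset M_*$, we have $a_1\|b_G\|^2\ge5a_3\tau(G)$, so the lower bound in (S.6) implies (S.8).

Now let $M$ be any acceptable model. Take $A=M\cup M_+$, and put
$$G_1=M_+\setminus M=A\setminus M,\qquad G_2=M\setminus M_0=A\setminus M_0.$$
We have $\|b_{G_1}\|^2\ge\tau(G_1)$ and $b_{G_2}=0$. Comparing (S.6) with (S.7) for $G_1$, and with (S.8) for $G_2$, yields
$$2a_3\tau(G_1)\le a_3\tau(G_2)+2H',\qquad3a_3\tau(G_2)\le a_3\tau(G_1)+2H'.$$
Adding these gives $\tau(G_1)+\tau(G_2)\le4H'/a_3$. Therefore
$$|M\nabla M_0|\le t+|G_1|+|G_2|\le t+\frac{4H'}{a_3\lambda_*},$$
which is (2.5). $\square$

### S4. Proof of Theorem 3

For $M\ne M_0$, put $i=|M_0\setminus M|$, $j=|M\setminus M_0|$, $r=i+j$ and $D=\|(I-P_M)Xb\|^2$. At most $p^r$ models have a given $r$. Take $x=3rL$. With probability $1-o(1)$, we have $RSS_{M_0}\in[n/2,2n]$ and, for all $M$,
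$$2|\epsilon^{\mathrm T}(I-P_M)Xb|\le D/2+4x,\qquad\|(P_{M\cup M_0}-P_{M_0})\epsilon\|^2\le2j+3x.$$
Hence $RSS_M-RSS_{M_0}\ge D/2-23rL$. On $\mathcal M$ we have $46rL/n\le1/2$, and
$$\frac{RSS_M}{RSS_{M_0}}\ge\Big(1+\frac D{4n}\Big)\Big(1-\frac{46rL}n\Big).$$
Taking logarithms gives
$$\log\frac{w_M}{w_{M_0}}\le-\frac{D\wedge n}{16}+46rL-\{f(s-i+j)-f(s)\}.\tag{S.9}$$
On $[0,p^\alpha]$, the unit increments of $f$ lie between $150L$ and $C_3L$, where $C_3=\eta/2+3\psi$. Put $C'=C_3+50$ and $K'=16C'/c_{\min}$.

If $j\ge2s$, then $j-i\ge r/3$, and the right side of (S.9) is at most $-4rL$.

If $j<2s$, Condition 1 gives $D\ge c_{\min}\|b_{M_0\setminus M}\|^2\ge16C'(i-t)_+L$, and this last quantity is $o(n)$. Moreover, $f(s-i+j)-f(s)\ge150jL-C_3iL$. The right side of (S.9) is thus at most $-4rL+C'tL$.

In both cases, $w_M\le p^{-3r}$ whenever $r>C't$. Consequently, $WCI(w)\le C't+\sum_{r\ge1}rp^{-2r}$. $\square$

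### S5. Proofs of the corollaries

For Corollary 1(a), replace $\lambda$ by $\lambda\wedge L$. This enlarges $\Theta(\tau)$ and preserves the hypothesis, because $\xi\to0$. Then divide (2.5) by $s$ and use $\lambda_*\ge\lambda$.

For Corollary 1(b), we have $t\le md$ eventually, so $t^2/m\le td\le p^{1-\delta}$. Since $e_n\ge d(\xi+\xi^2L)$, both parts of (2.2) hold for large $n$. The conclusion follows from (2.3) and $md/s\to1$.

For Corollary 2, put $z_n=1/d+\tau(d)/(dL)\to0$ and $t=\lceil mdz_n^{1/4}\rceil$. Then $\xi\to0$, and $t^2/m\le md^2\le p^{1-\delta}$. Also,
$$\frac{e_n}{L+\tau(d)}\ge\frac{\xi^2}{z_n}\to\infty.$$
Theorem 1 applies, and again $md/s\to1$. $\square$
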